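# Sharp Reverse Data-Processing Bounds for Jensen-Tsallis q-Differences with q > 1

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jensen-Tsallis (JT) $q$-difference, which underlies a family of kernels on measures, cannot increase when symbols are merged or coordinates are discarded, provided $q\ge1$. This paper bounds how much it can decrease, for finite alphabets and $q>1$. Let $\gamma=\min\{q-1,1\}$. We show that each weighted family of distributions admits one distribution on pairs of symbols such that every merging loses at most the fraction $u^\gamma$ of the $q$-difference, where $u$ is the probability that the pair is merged. When the weights are unrestricted, this gives the best constant in every lower bound on a nonnegative combination of marginal $q$-differences by the joint one. For two coordinates, we obtain all valid linear inequalities. As a consequence, the Tsallis entropy cone of three variables is not polyhedral for $1<q<2$, unlike the Shannon cone. We also derive sharp bounds for stationary sources and, when $q\le2$, for hashing. Finally, greedy feature selection attains the fraction $1-e^{-\gamma}$ of the optimal $q$-difference, and any larger constant is NP-hard to attain for suitably unbalanced weights.

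**Keywords:** Tsallis entropy, Jensen-Tsallis $q$-difference, information inequalities, hashing, feature selection

## 1. Introduction

Kernels on probability measures can be built from the entropy of a mixture (Cuturi et al., 2005; Hein and Bousquet, 2005). Martins et al. (2009) carried this construction over to the Tsallis entropy of index $q$. Their *Jensen-Tsallis (JT) $q$-difference* is the Tsallis mutual information between an observation and its class label. It yields the Jensen-Shannon (JS) kernel at $q=1$ and the linear kernel at $q=2$, and it has since been used in clustering (Ghoshdastidar et al., 2014).

Martins et al. show that the $q$-difference obeys a chain rule and that, for $q\ge1$, it lies between zero and the entropy of the weights (their Propositions 13 and 10). These results allow a large joint $q$-difference to have marginal $q$-differences that all vanish. For $q=1$ this does happen, for instance when the label is the parity of two independent fair bits. For $q=2$ it cannot happen. There the $q$-difference is the probability that two independent labelled observations differ in both label and value, which is a coverage function of the observed coordinates (cf. Golovin et al., 2010; Ellerman, 2017).

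Less is known between these two indices. For $1<q<2$, the alphabet-independent linear inequalities that we know of in the literature are those of Shannon type (Daróczy, 1970; Furuichi, 2006). Vilasini and Colbeck (2019) supplement them with bounds that assume independence and involve the alphabet sizes. Complete descriptions exist in neighboring settings: for the Shannon entropies of three variables (Zhang and Yeung, 1997), for homogeneous inequalities among Rényi entropies (Linden et al., 2013), and recently for three quantum systems at $q=2$ (arXiv:2612.17074).

In this paper, we determine how far the lower bound of zero on marginal $q$-differences can be raised. All alphabets are finite, $q>1$, and $\gamma=\min\{q-1,1\}$. We obtain the following results:

- A *reverse data-processing inequality*. It bounds the relative loss under every merging of symbols by the $\gamma$-th power of a collision probability.

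- The optimal constant in every lower bound on a nonnegative combination of marginal $q$-differences by the joint one. The extremal examples have increasingly unbalanced weights. For two equal weights and $q\le2$, we separately find the optimal constant for the sum over single coordinates.

- All linear inequalities among the entropy of the weights and the $q$-differences of two coordinates, with unrestricted weights. They are described by an $\ell_{1/\gamma}$ ball. Hence, for $1<q<2$, the Tsallis entropy cone is non-polyhedral already for three variables. The Shannon cone first fails to be polyhedral at four variables (Matúš, 2007).

- Optimal constants in three applications: the conditional $q$-differences of stationary sources (unrestricted weights), hashing (any fixed positive weights, $q\le2$), and feature selection (unrestricted weights, assuming $\mathrm P\ne\mathrm{NP}$).

Section 2 fixes notation and presents the extremal examples. The main inequality is proved in Section 3. Section 4 applies it to marginals, entropy cones, and stochastic processes, and Section 5 to hashing and feature selection. Section 6 lists what remains open.

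## 2. Jensen-Tsallis q-Differences and Kernels

We first recall the quantities under study. We then express them through a scalar kernel and evaluate them on a family of examples.

### 2.1 Notation

All random variables take finitely many values. Unless stated otherwise,

$$q>1,\qquad \theta\triangleq q-1,\qquad \gamma\triangleq\min\{\theta,1\},\qquad r\triangleq1/\gamma .$$

The Tsallis entropy is $S_q(X)\triangleq(1-\sum_xp(x)^q)/\theta$. Its conditional version is

$$S_q(X|Y)\triangleq S_q(X,Y)-S_q(Y)=\sum_yp(y)^q\,S_q(X|Y=y).\tag{1}$$

Let $p_1,\dots,p_m$ be distributions on a set $\mathcal X$ with at least two elements, and let $\pi$ be a probability vector of weights. Draw a label $L$ from $\pi$, and then $X$ from $p_L$. The JT $q$-difference of the family is

$$T(X)\triangleq S_q\Big(\sum_t\pi_tp_t\Big)-\sum_t\pi_t^qS_q(p_t)=S_q(\pi)-S_q(L|X).$$

The conditional JT $q$-difference is $T(X|Y)\triangleq S_q(L|Y)-S_q(L|X,Y)$. Martins et al. (2009) write these as $T_q^\pi(p_X)$ and $T_q^\pi(p_{X|Y})$. The definitions give the chain rule

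$$T(X,Y|Z)=T(Y|Z)+T(X|Y,Z).$$

For $m=2$, their kernel $k_q$ equals $S_q(\pi)-T(X)$.

The *cells* of a map $g$ on $\mathcal X$ are its nonempty level sets. We identify maps that have the same cells, write $g_0$ for the constant map, and let $\sum_C$ range over the cells of $g$. The loss caused by replacing $X$ with $g(X)$ is $T(X)-T(g(X))=T(X|g(X))$.

### 2.2 An Integral Formula

For $a,b\ge0$, define

$$\tilde k(a,b)\triangleq\frac{(a+b)^q-a^q-b^q}{\theta},\qquad \kappa(a,b)\triangleq ab\,(a+b)^{\theta-1},$$

with $\kappa(0,0)=0$. The first function is the weighted JT kernel between measures on a single point. Both are symmetric and homogeneous of degree $q$. Since $\partial_a\partial_b\tilde k=q(a+b)^{q-2}$ and $\tilde k$ vanishes on the axes, for $a,b>0$ we have

$$\tilde k(a,b)=q\,ab\int_0^1\!\!\int_0^1(sa+s'b)^{q-2}\,ds\,ds'=q\int_0^1\!\!\int_0^1\kappa(sa,s'b)\,\frac{ds\,ds'}{ss'}.\tag{2}$$

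The first and last expressions also agree when $ab=0$.

Put $\mu_t=\pi_tp_t$ and $\bar\mu_t=\mu_1+\dots+\mu_{t-1}$. By (1) and telescoping,

$$S_q(L|g(X))=\frac1\theta\sum_C\Big[\Big(\sum_t\mu_t(C)\Big)^q-\sum_t\mu_t(C)^q\Big]=\sum_{t=2}^m\sum_C\tilde k\big(\bar\mu_t(C),\mu_t(C)\big).\tag{3}$$

### 2.3 Unbalanced Examples

For two positive weights, the *unbalanced limit* means $\pi_2\to0$ if $q\le2$, and $\pi_1\to0$ if $q>2$. For $a\in[0,1]$, let

$$\psi_\pi(a)\triangleq\tilde k(\pi_1a,\pi_2)/\tilde k(\pi_1,\pi_2).$$

**Lemma 1** *Let $m=2$, and let $p_2$ be the point mass at $x_0$. If the cell of $g$ containing $x_0$ has probability $a$ under $p_1$, then*

$$T(g(X))=S_q(\pi)\,[1-\psi_\pi(a)].$$

*The function $\psi_\pi$ increases strictly from $0$ to $1$, and $\psi_\pi(a)\to a^\gamma$ in the unbalanced limit.*

**Proof** Only the cell of $x_0$ contributes to (3), and $S_q(\pi)=\tilde k(\pi_1,\pi_2)$. This gives the formula. Monotonicity follows by differentiation. By homogeneity, with $\epsilon=\pi_2/\pi_1$,

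$$\psi_\pi(a)=\frac{\tilde k(a,\epsilon)}{\tilde k(1,\epsilon)}=\frac{\tilde k(1,a/\epsilon)}{\tilde k(1,1/\epsilon)}.$$

Since $q>1$, we have $\tilde k(a,b)/b\to(q/\theta)a^\theta$ as $b\to0$. Hence $\psi_\pi(a)$ tends to $a^\theta$ as $\epsilon\to0$, and to $a$ as $\epsilon\to\infty$. ∎

## 3. A Reverse Data-Processing Inequality

This section contains the main result. We introduce a convex cone of functions of $g$, exhibit two kinds of members, and show that the loss $T(X|g(X))$ is a mixture of these.

### 3.1 Pair-Dominated Functions

A *pair distribution* is a probability distribution $W$ on the two-element subsets of $\mathcal X$. We write $W(g)$ for the probability that the random pair lies within one cell of $g$.

**Definition 2** *A real function $F$ of the map $g$ is* pair-dominated *if there is a pair distribution $W$ such that*

$$0\le F(g)\le W(g)^\gamma\,F(g_0)\qquad\text{for all } g.$$

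**Lemma 3** *The pair-dominated functions form a closed convex cone in a finite-dimensional space.*

**Proof** There are finitely many partitions of $\mathcal X$, and the condition is preserved by nonnegative scaling. Let $F_1,F_2$ be dominated through $W_1,W_2$, and set $t_i=F_i(g_0)$. If $t_1+t_2=0$, both functions vanish. Otherwise let $W=(t_1W_1+t_2W_2)/(t_1+t_2)$. Concavity of $u\mapsto u^\gamma$ gives

$$F_1(g)+F_2(g)\le t_1W_1(g)^\gamma+t_2W_2(g)^\gamma\le(t_1+t_2)\,W(g)^\gamma .$$

The cone is closed because the set of pair distributions is compact. ∎

**Lemma 4** *Let $\rho$ be a probability distribution on $\mathcal X$, let $f:\mathcal X\to\mathbb R$, and put*

$$V(C)\triangleq\min_{c\in\mathbb R}\sum_{x\in C}\rho(x)(f(x)-c)^2 .$$

*Write $C_g(x)$ for the cell of $g$ containing $x$. Then the following functions are pair-dominated:*

$$F_x(g)\triangleq\rho(C_g(x))^\theta-\rho(x)^\theta\quad(x\in\mathcal X),\qquad G(g)\triangleq\sum_C\rho(C)^\theta\,V(C).$$

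**Proof** Both are nonnegative. Consider $F_x$, and let $c=\rho(x)$. If $c=1$, then $F_x=0$. Otherwise give each pair $\{x,y\}$ with $y\ne x$ the probability $\rho(y)/(1-c)$. With $u=W(g)$, we have $\rho(C_g(x))=c+u(1-c)$. Thus $F_x(g)=0$ if $u=0$, and for $u>0$,

$$F_x(g)=\theta u\int_0^{1-c}(c+uz)^{\theta-1}\,dz .$$

If $\theta\le1$, then $c+uz\ge u(c+z)$ gives $F_x(g)\le u^\theta F_x(g_0)$. If $\theta\ge1$, then $c+uz\le c+z$ gives $F_x(g)\le uF_x(g_0)$.

Now consider $G$. Choosing the same constant in every cell shows that

$$\sum_CV(C)\le V(\mathcal X)=G(g_0).$$

We may therefore assume $V(\mathcal X)>0$. The pairwise formula for a variance reads

$$\rho(C)V(C)=\sum_{\{x,y\}\subseteq C}\rho(x)\rho(y)(f(x)-f(y))^2 .$$

It shows that $W(\{x,y\})\triangleq\rho(x)\rho(y)(f(x)-f(y))^2/V(\mathcal X)$ is a pair distribution, and that $\sum_C\rho(C)V(C)=W(g)V(\mathcal X)$. If $\theta\ge1$, the claim follows from $\rho(C)^\theta\le\rho(C)$. If $\theta<1$, Hölder's inequality gives

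$$G(g)\le\Big(\sum_C\rho(C)V(C)\Big)^{\theta}\Big(\sum_CV(C)\Big)^{1-\theta}\le W(g)^\theta\,V(\mathcal X).$$

This completes the proof. ∎

### 3.2 The Inequality

**Proposition 5 (reverse data processing)** *Let $q>1$, and let $L,X,Z$ be finite random variables. There is a pair distribution $W$ on $\mathcal X$ such that, for every map $g$,*

$$0\le T(X|g(X),Z)\le W(g)^\gamma\,T(X|Z).\tag{4}$$

*In particular, when $Z$ is constant, $T(g(X))\ge[1-W(g)^\gamma]\,T(X)$.*

The distribution $W$ depends on $q$ and on the joint law, but the same $W$ serves for every $g$.

**Proof** For nonnegative measures $\mu,\nu$ on $\mathcal X$, define

$$K_{\mu,\nu}(g)\triangleq\sum_C\kappa(\mu(C),\nu(C))-\sum_x\kappa(\mu(x),\nu(x)).$$

We first show that $K_{\mu,\nu}$ is pair-dominated. This is trivial if $\mu+\nu=0$, so by homogeneity we may assume that $\rho=\mu+\nu$ has total mass one. Let $f(x)=\nu(x)/\rho(x)$, with $f(x)=0$ where $\rho(x)=0$.

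On a cell $C$ of positive mass, $V(C)=\sum_{x\in C}\rho(x)f(x)^2-\nu(C)^2/\rho(C)$. This gives an instance of the law of total variance:

$$\frac{\mu(C)\nu(C)}{\rho(C)}=V(C)+\sum_{x\in C}\rho(x)f(x)(1-f(x)).$$

Multiplying by $\rho(C)^\theta$ turns the left side into $\kappa(\mu(C),\nu(C))$. Sum over the cells of $g$, and subtract the same sum over singletons, on which $V$ vanishes. Cells of zero mass contribute nothing. The result is

$$K_{\mu,\nu}=G+\sum_x\rho(x)f(x)(1-f(x))\,F_x .$$

Since $0\le f\le1$, Lemmas 3 and 4 show that $K_{\mu,\nu}$ is pair-dominated.

Suppose now that $Z$ is constant. By (2) and (3),

$$T(X|g(X))=S_q(L|g(X))-S_q(L|X)=q\sum_{t=2}^m\int_0^1\!\!\int_0^1K_{s\bar\mu_t,\,s'\mu_t}(g)\,\frac{ds\,ds'}{ss'}.$$

The integrals converge absolutely by (2). Their integrands lie in the closed convex cone of Lemma 3, so $g\mapsto T(X|g(X))$ lies in that cone. Its value at $g_0$ is $T(X)$, which proves (4) in this case.

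For general $Z$, identity (1) writes $T(X|g(X),Z)$ as a sum of the corresponding functions for the conditional laws given $Z=z$, with coefficients $p(z)^q$. Lemma 3 applies once more. ∎

## 4. Marginal and Conditional q-Differences

We now take $g$ to be a coordinate projection. In this setting, the examples of Section 2.3 approach all the bounds simultaneously.

### 4.1 Optimal Lower Bounds for Marginals

Let $X=(X_1,\dots,X_n)$. For $B\subseteq\{1,\dots,n\}$, write $X_B=(X_i)_{i\in B}$. For $w$ in the probability simplex $\Delta^{n-1}$, write $w(B)=\sum_{i\in B}w_i$.

**Proposition 6** *Let $q>1$. For every joint law of $L,X,Z$, there is $w\in\Delta^{n-1}$ such that*

$$T(X_B|Z)\ge\big[1-(1-w(B))^\gamma\big]\,T(X|Z)\qquad\text{for all }B.\tag{5}$$

*Conversely, for every $w\in\Delta^{n-1}$ there are two distributions on $\{0,1\}^n$ such that, in the unbalanced limit, $T(X_B)/T(X)\to1-(1-w(B))^\gamma$ for all $B$.*

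**Proof** Take $W$ from Proposition 5. Let $w_i$ be the probability that $i$ is the first coordinate at which the two members of the pair differ. If the projection $g(x)=x_B$ merges the pair, this coordinate lies outside $B$. Hence $W(g)\le1-w(B)$, and (5) follows from (4) and the chain rule.

For the converse, let $p_1$ give mass $w_i$ to the $i$-th unit vector, and let $p_2$ be the point mass at the origin. Lemma 1 gives $T(X)=S_q(\pi)$ and $T(X_B)=S_q(\pi)[1-\psi_\pi(1-w(B))]$. ∎

**Corollary 7** *Let $q>1$ and $c_B\ge0$. The largest $c$ such that $\sum_Bc_BT(X_B)\ge c\,T(X)$ for all families and all weights is*

$$c=\min_{w\in\Delta^{n-1}}\sum_Bc_B\big[1-(1-w(B))^\gamma\big].$$

**Proof** The first part of Proposition 6 shows that this constant is valid. The second part, applied to a minimizer, excludes any larger one. ∎

For example, convexity of $u\mapsto1-(1-u)^\gamma$ gives

$$\sum_{i=1}^nT(X_i)\ \ge\ n\big[1-(1-1/n)^\gamma\big]\,T(X)\ \ge\ \gamma\,T(X).\tag{6}$$

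The first constant is optimal for each $n$. The second is the best one that is independent of $n$.

### 4.2 Two Coordinates

The chain rule and nonnegativity say that $T(X,Y)$ is at least the $\ell_\infty$ norm of the pair $(T(X|Y),T(Y|X))$. With $n=2$, Proposition 6 gives $T(X|Y,Z)\le w_1^\gamma T(X,Y|Z)$ and $T(Y|X,Z)\le w_2^\gamma T(X,Y|Z)$. The norm can therefore be improved to $\ell_r$:

$$T(X|Y,Z)^r+T(Y|X,Z)^r\le T(X,Y|Z)^r.\tag{7}$$

For $q=3/2$, this is a Pythagorean inequality. The next proposition shows that no further linear constraint holds for all weights.

**Proposition 8** *Let $q>1$. As the family and the weights vary, the vectors*

$$(u,v,t,s)=\big(T(X|Y),\ T(Y|X),\ T(X,Y),\ S_q(\pi)\big)$$

*generate the closed convex cone*

$$\mathcal C_q=\big\{(u,v,t,s):\ u,v\ge0,\ \ (u^r+v^r)^{1/r}\le t\le s\big\}.$$

**Proof** The set $\mathcal C_q$ is a closed convex cone. It contains these vectors by (4), (7), and $s-t=S_q(L|X,Y)\ge0$.

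Conversely, the examples of Proposition 6 place $(a^\gamma,(1-a)^\gamma,1,1)$ in the generated cone for every $a\in[0,1]$. Taking $X=Y=L$ gives the ray through $(0,0,1,1)$. Taking $X$ and $Y$ constant gives the ray through $(0,0,0,1)$. A point of $\mathcal C_q$ with $\lambda=(u^r+v^r)^{1/r}$ is a combination of vectors of these three kinds, with coefficients $\lambda$, $t-\lambda$, and $s-t$. ∎

### 4.3 The Tsallis Entropy Cone of Three Variables

Let $\Gamma_q\subseteq\mathbb R^7$ be the closed convex cone generated by the vectors of joint Tsallis entropies of the nonempty subsets of three finite random variables. The cone $\Gamma_1$ is cut out by the basic Shannon inequalities, and so is polyhedral (Zhang and Yeung, 1997).

**Corollary 9** *For $q>1$, the cone $\Gamma_q$ is polyhedral if and only if $q\ge2$. If $q\in(1,2)$ is irrational, then $\Gamma_q$ is not semialgebraic.*

**Proof** Call the variables $L,X,Y$. The vector $(u,v,t,s)$ is a linear function of their entropy vector. By Proposition 8, the closure of the image of $\Gamma_q$ under this function is $\mathcal C_q$. Linear images and closures preserve both polyhedrality and semialgebraicity.

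Let $1<q<2$, so that $r=1/(q-1)>1$. The section $t=s=1$ of $\mathcal C_q$ has the upper boundary $v(u)=(1-u^r)^{1/r}$. This curve is strictly concave, so $\Gamma_q$ is not polyhedral. Moreover, $1-v(u)\sim u^r/r$ as $u\to0$. A positive semialgebraic function on $(0,\delta)$ has a Puiseux expansion at zero, and hence a rational leading exponent (Bochnak et al., 1998). Thus $\Gamma_q$ can be semialgebraic only if $q$ is rational.

Let $q\ge2$. As linear coordinates on $\mathbb R^7$, use the seven regions of the information diagram. These are the three entropies of one variable given the other two, the three conditional mutual informations, and $t-u-v$. They are nonnegative by (1), by (4), and by (7) with $r=1$, respectively. Copying one fair bit into a nonempty subset of the variables, and leaving the others constant, makes only the corresponding coordinate positive. Hence $\Gamma_q$ is an orthant in these coordinates. ∎

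### 4.4 Equal Weights

For $1<q\le2$, the exponent in (7) is optimal even when two positive weights are fixed in advance. Let $p_1$ be uniform on $\{00,11\}$ and $p_2$ uniform on $\{01,10\}$. In this *parity example*, (3) gives

$$T(X_1,X_2)=S_q(\pi),\qquad T(X_1|X_2)=T(X_2|X_1)=2^{1-q}S_q(\pi),$$

so (7) is an equality. In contrast, the constant $\gamma$ in (6) can be raised when the weights are equal and $q<2$.

**Proposition 10** *Let $1<q\le2$ and $\pi=(1/2,1/2)$. Then*

$$(2-2^{2-q})\big(1-\langle p_1,p_2\rangle\big)\ \le\ \frac{T(X)}{S_q(\pi)}\ \le\ 1-\langle p_1,p_2\rangle.\tag{8}$$

*Consequently, $\sum_{i=1}^nT(X_i)\ge(2-2^{2-q})\,T(X)$, and this constant is optimal for every $n\ge2$.*

**Proof** See Appendix A. ∎

### 4.5 Stochastic Processes

Suppose that, given each value of $L$, the sequence $X_1,X_2,\dots$ is stationary over a finite alphabet. The $k$-th order joint and conditional $q$-differences of Martins et al. (2009, Section 5.3) are

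$$T_k^{\rm joint}=T(X_1,\dots,X_k),\qquad T_k^{\rm cond}=T_{k+1}^{\rm joint}-T_k^{\rm joint},\qquad T_0^{\rm joint}=0 .$$

**Proposition 11** *Let $q>1$ and $1\le j\le k$. For all weighted families of stationary sources,*

$$\sum_{i=k-j}^{k-1}T_i^{\rm cond}\ \ge\ j^\gamma\,T_{k-1}^{\rm cond}.$$

*In particular, $T_k^{\rm joint}\ge k^\gamma\,T_{k-1}^{\rm cond}$. With unrestricted weights, the factor $j^\gamma$ is optimal, even for two binary ergodic sources.*

**Proof** Put $D(a)=T_k^{\rm joint}-T_{k-a}^{\rm joint}$. For $a+b\le k$, split a window of length $k$ into its first $a$ symbols $X$, its last $b$ symbols $Y$, and the middle part $Z$. By stationarity and the chain rule,

$$T(X|Y,Z)=D(a),\qquad T(Y|X,Z)=D(b),\qquad T(X,Y|Z)=D(a+b).$$

Thus (7) gives $D(a)^r+D(b)^r\le D(a+b)^r$. By induction, $D(j)^r\ge jD(1)^r$, which is the stated bound.

For optimality, let the first source repeat the word $0^{k-1}1$ with a uniformly random phase, and let the second emit only zeros. Both are stationary and ergodic. The first gives the word $0^{k-j}$ probability $j/k$, and the word $0^k$ probability zero. By Lemma 1, $D(j)=S_q(\pi)\psi_\pi(j/k)$. Hence $D(j)/D(1)\to j^\gamma$ in the unbalanced limit. ∎

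## 5. Hashing and Feature Selection

We next consider two standard ways of shrinking a representation. The results concern the value of the $q$-difference, and hence of the JT kernel. They do not bound classification error, since for $q>1$ the $q$-difference can be positive even between identical distributions.

### 5.1 Hashing

Random hashing of words is widely used with the linear kernel (Weinberger et al., 2009). A random map $H:\mathcal X\to\{1,\dots,b\}$ is *universal* if $\Pr[H(x)=H(y)]\le1/b$ whenever $x\ne y$ (Carter and Wegman, 1979). Below, $T(H(X))$ is computed with $H$ held fixed, and the expectation is over $H$.

**Proposition 12** *(i) If $q>1$ and $H$ is universal, then $E[T(H(X))]\ge(1-b^{-\gamma})\,T(X)$.*

*(ii) Fix $q\in(1,2]$, positive weights $\pi_1,\dots,\pi_m$ with $m\ge2$, an integer $b\geq 1$, and $\epsilon>0$. If $|\mathcal X|=mN$ with $N$ large enough, then for every random map $H$ into $b$ values there are $p_1,\dots,p_m$ with $T(X)=S_q(\pi)$ and*

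$$E[T(H(X))]\le(1-b^{1-q}+\epsilon)\,T(X).$$

**Proof** For (i), take $W$ from Proposition 5. Since $W$ does not depend on $H$, we have $E[W(H)]\le1/b$. Jensen's inequality then gives $E[W(H)^\gamma]\le b^{-\gamma}$.

For (ii), split $\mathcal X$ uniformly at random into $m$ labelled blocks of size $N$, and let $p_t$ be uniform on block $t$. The supports are disjoint, so $T(X)=S_q(\pi)$. Fix a map $h$, and let $\sigma$ be the image under $h$ of the uniform distribution on $\mathcal X$. The image of each $p_t$ has mean $\sigma$, and each of its $b$ entries has variance at most $1/(4N)$.

The $q$-difference is a bounded, uniformly continuous function of $m$ distributions on $b$ points. When they all equal $\sigma$, its value is

$$\Big(1-\sum_j\sigma_j^q\Big)S_q(\pi)\le(1-b^{1-q})\,S_q(\pi).$$

By Chebyshev's inequality, the mean of $T(h(X))$ over the splits is therefore at most $(1-b^{1-q}+\epsilon)S_q(\pi)$ for large $N$, uniformly in $h$. Average over $H$, and choose a split whose value is at most the average. ∎

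Thus, for $1<q\le2$, any $b\ge\delta^{-1/(q-1)}$ keeps the expected error in $k_q$ at most $\delta S_q(\pi)$, whatever the size of the vocabulary. With fewer buckets, no data-independent merging achieves this on all vocabularies.

### 5.2 Feature Selection

Given $1\le d\le n$, consider maximizing $T(X_B)$ subject to $|B|\le d$. The distributions are given as lists of points with rational probabilities. The *greedy rule* starts from the empty set and, $d$ times, adds a coordinate that increases the objective the most.

**Proposition 13** *Let $q>1$.*

*(i) The greedy rule attains at least the fraction $1-(1-1/d)^{\gamma d}\ge1-e^{-\gamma}$ of the optimum.*

*(ii) For every $\alpha\in(1-e^{-\gamma},1]$, there is a fixed pair of rational weights for which it is NP-hard to attain the fraction $\alpha$ of the optimum, even with binary coordinates.*

Given Proposition 6, part (i) follows by the argument of Nemhauser et al. (1978), which Das and Kempe (2011) extended to weakly submodular functions. Harshaw et al. (2019) showed that $1-e^{-\gamma}$ is optimal for general functions of submodularity ratio $\gamma$ given by an oracle. Part (ii) shows that the same constant is optimal for explicitly given JT $q$-differences.

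**Proof** Let $O$ be an optimal set, let $B$ be the current set, and put $R=T(X_O)-T(X_B)$. By (4), the objective is nondecreasing under inclusion. Hence $R$ never increases, and we may assume $R>0$. Then $O\setminus B$ is nonempty and $T(X_{O\setminus B}|X_B)\ge R$.

Apply (5) to the coordinates in $O\setminus B$, with $Z=X_B$. Some coordinate $i$ has $w_i\ge1/d$, so

$$T(X_i|X_B)\ge\big[1-(1-1/d)^\gamma\big]R .$$

Each greedy step therefore multiplies $R$ by at most $(1-1/d)^\gamma$, which proves (i). Part (ii) is proved in Appendix B. ∎

## 6. Conclusions

For $q>1$ and finite alphabets, one distribution on pairs controls the loss in the JT $q$-difference under all mergings of symbols. For $1<q\le2$ the exponent is $q-1$, and it cannot be improved. The same exponent determines the optimal bounds on marginals, the shape of the two-coordinate cone, the number of buckets needed for hashing, and the approximability of feature selection.

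Two questions remain open for $1<q<2$. Proposition 8 determines the closure of a four-dimensional projection of $\Gamma_q$, but we have not determined the whole cone. Also, the sharpness claims in Propositions 6, 8, 11, and 13 use unbalanced weights. Proposition 10 shows that fixing the weights can change an optimal constant, and we do not know the best ratio for feature selection with equal weights.

## Appendix A. Proof of Proposition 10

**Proof** By (3) and homogeneity,

$$\frac{T(X)}{S_q(\pi)}=1-\sum_x\frac{\tilde k(p_1(x),p_2(x))}{\tilde k(1,1)}.$$

For $a,b>0$, let $\eta(a,b)=\tilde k(a,b)/(ab)$. Since $q\le2$, formula (2) shows that $\eta$ is symmetric, convex, and nonincreasing in each argument. Hence $\tilde k(a,b)\ge ab\,\tilde k(1,1)$ on $[0,1]^2$, which is the upper bound in (8).

The kernel $\tilde k$ is positive definite for $q\le2$ (Martins et al., 2009, Proposition 27). The Cauchy-Schwarz inequality therefore gives $\tilde k(a,b)\le(ab)^{q/2}\,\tilde k(1,1)$. Set $z_x=\sqrt{p_1(x)p_2(x)}$, so that $\sum_xz_x\le1$ and $\sum_xz_x^2=\langle p_1,p_2\rangle$. For the lower bound in (8), it now suffices to prove

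$$1-\sum_xz_x^q\ \ge\ (2-2^{2-q})\Big(1-\sum_xz_x^2\Big).\tag{9}$$

For a distribution on two points, this is a known bound on the binary Tsallis entropy (Liu and Wang, 2024).

We may assume $\sum_xz_x=1$, by spreading the missing mass over $N$ new equal entries and letting $N\to\infty$. For positive $a,b$ with $a+b\le1$, the properties of $\eta$ give

$$\eta(a,b)\ge\eta\Big(\frac{a+b}2,\frac{a+b}2\Big)\ge\eta\Big(\frac12,\frac12\Big)=\frac{4(1-2^{1-q})}{\theta}.$$

Numbering the entries and telescoping,

$$1-\sum_jz_j^q=\theta\sum_j\tilde k(z_1+\dots+z_{j-1},\,z_j)\ \ge\ 4(1-2^{1-q})\sum_{i<j}z_iz_j .$$

Since $2\sum_{i<j}z_iz_j=1-\sum_jz_j^2$, this is (9).

Finally, $1-\langle p_1,p_2\rangle$ is the probability that independent draws from $p_1$ and $p_2$ differ. By the union bound, it is at most the sum of the corresponding probabilities for the $n$ coordinates. Applying the lower bound in (8) to each $X_i$, and the upper bound to $X$, gives the stated inequality. The parity example, padded with constant coordinates, attains equality. ∎

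## Appendix B. Proof of Proposition 13(ii)

**Proof** We use the following result of Feige (1998, Theorem 5.3 and its proof). Fix $\delta\in(0,1/e)$. Given subsets $U_1,\dots,U_n$ of a finite set $U$ and an integer $d$, it is NP-hard to distinguish between these two cases:

- (a) some $d$ of the subsets cover $U$;
- (b) any $d$ of the subsets leave at least a fraction $1/e-\delta$ of $U$ uncovered.

Choose $\delta$ so that $(1/e-\delta)^\gamma>1-\alpha$. By Lemma 1, there are positive rational weights with $\psi_\pi(1/e-\delta)>1-\alpha$. They depend only on $q$ and $\alpha$.

Let $p_1$ be the law of the incidence vector $(\mathbf 1[y\in U_i])_{i=1}^n$ of a uniformly random $y\in U$. Let $p_2$ be the point mass at the origin. Write $a(B)$ for the fraction of $U$ left uncovered by the subsets indexed by $B$. Lemma 1 gives

$$T(X_B)=S_q(\pi)\,[1-\psi_\pi(a(B))].$$

In case (a), the optimum is $S_q(\pi)$. Any $B$ that attains the fraction $\alpha$ of it satisfies $\psi_\pi(a(B))\le1-\alpha$, and hence $a(B)<1/e-\delta$. In case (b), no feasible $B$ has this property. Counting the elements covered by the returned set therefore distinguishes the two cases. ∎
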